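# Which Zooming Strategies Are Safe, and What Safety Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Systems that look for small objects with a vision-language model (VLM) seldom stop at a fixed grid of tiles. They choose views from earlier answers, ask for confirmation, and merge what comes back. Shi, Gan and Jiang (2026a) determined when a split that is fixed in advance and keeps all its points cannot lower the recall of a monotone model, and they bounded its token cost up to a factor that depends on the image. Under the same assumptions, we compute the exact worst-case recall loss of every pipeline, including those that adapt, randomize, and delete or move points. A pipeline loses nothing if and only if, at each location, it does at least as well as one view drawn by a fixed lottery among the views that contain the location and do not zoom out. We then determine the minimum token cost over all these pipelines: exactly for fixed-grid and side-limited interfaces, and within a factor $1+O(N^{-1/2})$ at every image size under a budget of $N$ tokens per call. Safety also costs precision. On a large image every safe pipeline sometimes reports one object twice, and we find the smallest possible rate up to a constant factor.

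## 1 Introduction

A large drawing or screenshot does not fit into one VLM call at a useful scale, so it is cut into views. The program around the model then takes many decisions. It subdivides a view that looks busy, follows the model's advice on where to zoom, drops a point that no other view confirms, and fuses points near a seam. We call any such program a *pipeline*. It is *safe* if its expected recall is never below that of a single whole-image call, for any model that is not hurt on average by cropping or enlarging.

The main theorem of Shi, Gan and Jiang (2026a, Theorem 3; SGJ below) treats pipelines that take none of these decisions. A fixed split is safe exactly when each location is interior to a *qualified* view, meaning a crop or refinement of the whole-image call. Covering the image with such views costs at least $C_{\min}$ tokens, and their rule spends at most $\Gamma C_{\min}$. The factor $\Gamma$ is about 4 for an image the size of one view, and the median ratios they measure range from 1.6 to 3.5.

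**The answer, in short.** In general, covering every location is not enough. Each location needs a probability distribution on its qualified views that does not depend on the answers. Whatever the answers are, the pipeline must find a target there at least as often as a view drawn from that distribution would. We call the distribution a *lottery*. For a fixed split this is the criterion of SGJ.

**Three surprises that the lottery explains.** *Choosing between safe splits is unsafe.* If the model's advice selects one of two safe splits with no view in common, a whole-image recall of 0.62 guarantees only 0.24. *Confirmation is unsafe.* A pipeline that never reports on the word of a single call is not safe, however many calls it makes. *Duplicates cannot be removed.* The lottery has to change from one side of a large image to the other, and where it changes, two nearby answers must sometimes both be reported.

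> **Three answers.** **(1) Which pipelines are safe:** those that dominate a lottery at every location. The loss of any other pipeline is given exactly by a linear program (Section 4). **(2) What safety costs in tokens:** the price of a trimmed grid, exactly or up to the factors in Table 1 (Section 5.1). **(3) What it costs in precision:** a duplicate rate of order $S/\sqrt N$, where a target spans $S$ tokens per side (Section 5.2).

| Interface | SGJ: median cost $/\,C_{\min}$ | Here: cost / lower bound, every image size |
|---|---|---|
| Budget $N=8{,}192$ | 3.3 to 3.5 | at most 1.046 |
| Budget $N=4{,}784$ | 2.0 to 2.6 | at most 1.061 |
| Budget $N=2{,}500$ | 2.0 | at most 1.085 |
| Fixed grid | 1.6 | exactly 1 |

*Table 1: The gap between construction and lower bound. Middle: as reported by SGJ on their two data sets. Right: Theorem 3 for square targets at $S=1.5$, with a lower bound that also holds for adaptive and randomized pipelines.*

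**What a caller can take away.** Fix a covering split before reading any answer, at random if desired. Trim its last row and column to the image. Keep all its points, and let any adaptive search only add to them.

**Contributions.** **(1) An exact condition for every pipeline.** Theorem 1 extends parts (a) and (b) of the SGJ theorem to adaptive views and arbitrary post-processing, and gives the exact loss when the condition fails. Theorem 2 puts this loss in closed form for deterministic pipelines that keep their points. **(2) Matching token bounds.** Theorem 3 strengthens part (c) and replaces $\Gamma$ by 1, or by a factor near 1 that does not depend on the image. **(3) A lower bound on duplicates.** Theorem 4 shows that no merging rule extends the guarantee from recall to both recall and F1. The paper is theoretical, and we run no models.

## 2 Related work

**Splitting and zooming.** SAHI slices an image and merges the detections (Akyon et al., 2022). V\* lets the model steer the search (Wu and Xie, 2024). Vohra and Xu (2026) measure model-chosen zooms and tiling triggered by an unsure reply. The closest theory is that of SGJ, whose setting we adopt and whose threshold model we reuse. They also show that appending calls cannot hurt, bound the cost of adaptive search under a separate recognition assumption, and allow for a merging loss that is given as a parameter. We derive the loss from the pipeline itself.

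**Merging and confirmation.** Shi, Gan and Jiang (2026b) study the effect of deleting unconfirmed records. Becker et al. (2026) fuse tiles with weights that sum to one at each position. A lottery is a probabilistic counterpart of such weights, and we prove that every safe pipeline has one.

**Aggregation under unknown correlation.** Relying on a single source can be optimal when the correlation between sources is adversarial (de Oliveira et al., 2021), and so can following a random source (Arieli et al., 2023). Our lottery is a random dictator in that sense, and our main tool, linear-programming duality, is standard there. Those papers find optimal decision rules. We describe all pipelines that meet a benchmark, when the sources are partially ordered and one report must serve every location at once.

**Selection and covering.** Choosing among $K$ tests after seeing the data can multiply an error probability by $K$, and maximal leakage refines this bound (Esposito et al., 2019). Theorem 2 is an exact analogue for sets of views. Our token bound multiplies two one-dimensional packings, a classical device for covering product spaces (see Ahlswede, 2006). Shifted grids are also standard (Hochbaum and Maass, 1985).

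## 3 Setting

**Calls.** We follow SGJ. The image is $[0,W_1)\times[0,W_2)$ and a target has a $w_1\times w_2$ box. Put $m=\sqrt{w_1w_2}$, $\tau=m/2$ and $e_i=\max(w_i,2\tau)$, and assume $e_i<W_i$. A call $c$ has a half-open rectangular *view*, a *core* inside the view, a prompt, and a scale at which the length $m$ spans $S_c$ tokens. Its *interior* $J_c$ is the set of centres whose closed box lies in the view and whose closed $\tau$-disk lies in the core. The whole-image call $c_{\rm w}$ has scale $S_{\rm w}$. Its interior $J_{\rm w}$ is a half-open rectangle with sides $W_i-e_i$.

An *answer* is a finite set of points, possibly with text. A call *hits* $x$ if it returns a point of its core at distance at most $\tau$ from $x$. A request for advice, such as where to zoom, is a *probe*: a call with an empty core.

**The order on calls.** A *crop* of $c$ shows a sub-region of the same pixels with the crop prompt, at no smaller scale. A *refinement* has the same pixels, view, core and prompt, at no smaller scale. Write $c\preceq c'$ if $c'$ is a crop or a refinement of $c$. This relation is reflexive. It is also transitive, since two refinements compose to a refinement and any other two steps compose to a crop. A call is *qualified* if $c_{\rm w}\preceq c$.

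**Monotone instances.** A *model* assigns a law of answers to each image and call. Different calls answer independently given the image. An *instance* consists of a model, a distribution of images $X$ of the given size with target centres $Y(X)$, and a weight $a(X)\ge0$. We require $\mu=\mathbb E[a(X)\,|Y(X)\cap J_{\rm w}|]\in(0,\infty)$. Let

$$\nu_c(U)=\mathbb E\Big[a(X)\sum_{x\in Y(X)\cap U\cap J_c}\mathbf 1[c\text{ hits }x]\Big].$$

**Assumption 1 (Monotonicity).** If $c\preceq c'$, then $\nu_c(U)\le\nu_{c'}(U)$ for every measurable $U\subseteq J_c\cap J_{c'}$.

SGJ assume this for refinements, (R), and for crops at equal scale, (M). Their crop-dominance lemma derives it for all crops, so the two formulations are equivalent in their setting.

**Pipelines.** A pipeline $\pi$ makes calls from a finite set, none of them twice, and then reports a finite set of points. Its calls and its report are arbitrary measurable functions of the earlier answers and of private randomness. The report need not consist of returned points. Let $\mathcal C$ be the set of calls it can make, together with $c_{\rm w}$.

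A *table* $z$ lists one answer for each call in $\mathcal C$. We may draw the table in advance and let the pipeline read entries from it. Let $R_x(z)$ be the probability that the report on table $z$ has a point within $\tau$ of $x$. With $Z$ the random table, the two recalls we compare are

$$\mathcal R_\pi=\frac1\mu\,\mathbb E\Big[a(X)\sum_{x\in Y(X)\cap J_{\rm w}}R_x(Z)\Big],\qquad \mathcal R_{\rm w}=\frac{\nu_{c_{\rm w}}(J_{\rm w})}{\mu}.$$

The pipeline is *safe* if $\mathcal R_\pi\ge\mathcal R_{\rm w}$ on every monotone instance. It *keeps its points* if it reports exactly the points that its calls return inside their cores. A *fixed split* always makes the same calls and keeps its points.

## 4 When a pipeline is safe

Safety can be decided one location at a time, and the only way to achieve it is to dominate a lottery. A pipeline that picks its views from the answers can multiply the miss rate by a factor that we compute exactly. Appendix A contains the proofs of the theorems.

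### 4.1 The exact loss and the exact condition

For $x\in J_{\rm w}$, let $I_x=\{c\in\mathcal C:x\in J_c\}$, and let $Q_x$ be the set of qualified calls in $I_x$. Let $D_x(z)$ be the set of calls in $I_x$ that hit $x$ in table $z$. For $D\subseteq I_x$ put

$$f_x(D)=\inf\{R_x(z):D_x(z)=D\}\in[0,1].$$

Every $D$ occurs: let its calls return $x$ and the others return nothing. A set $E\subseteq I_x$ is an *up-set* if $c\in E$ and $c\preceq c'\in I_x$ imply $c'\in E$. For a vector $y$ write $y(E)=\sum_{c\in E}y_c$, and for $\beta\ge0$ let

$$\mathcal Y_x(\beta)=\big\{y\in\mathbb R^{I_x}:\ y(E)\ge\beta\,\mathbf 1[c_{\rm w}\in E]\ \text{ for every up-set }E\big\}.$$

A *lottery at $x$* is a probability vector on $Q_x$, extended by zero to the other calls. The *loss* of $\pi$ is $\Delta=\sup(\mathcal R_{\rm w}-\mathcal R_\pi)$ over monotone instances.

**Theorem 1 (Exact loss and exact condition).** *Let $\pi$ be any pipeline.*

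*(a) For every $\beta\ge0$, with the left supremum taken over monotone instances,*

$$\sup\,(\beta\mathcal R_{\rm w}-\mathcal R_\pi)=\sup_{x\in J_{\rm w}}\ \min_{y\in\mathcal Y_x(\beta)}\ \max_{D\subseteq I_x}\big[y(D)-f_x(D)\big].$$

*The value is unchanged if every image is required to have a single target.*

*(b) $\pi$ is safe if and only if every $x\in J_{\rm w}$ has a lottery $\ell_x$ such that*

$$R_x(z)\ \ge\ \ell_x(D_x(z))\qquad\text{for every table }z.$$

*(c) In general $\Delta\ge0$, and every $x\in J_{\rm w}$ has a lottery with $R_x(z)\ge\ell_x(D_x(z))-2\Delta$ for every table $z$.*

Part (a) determines all valid guarantees of the form $\mathcal R_\pi\ge\beta\mathcal R_{\rm w}-s$. Its weights may be negative and may sit on views that zoom out. Part (b) shows that neither freedom helps when the loss must be zero.

**Corollary 1 (One view decides).** *(a) A deterministic pipeline is safe if and only if each $x\in J_{\rm w}$ has a call $c_x\in Q_x$ such that the report finds $x$ on every table in which $c_x$ hits $x$. (b) A pipeline is unsafe if it reports nothing on every table in which only one call returns a point.*

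For (a), $R_x$ is 0 or 1, so any call in the support of $\ell_x$ serves as $c_x$. Conversely, a point mass is a lottery. In (b), $f_x(\{c\})=0$ would force $\ell_x(c)=0$ for every $c$. For a fixed split, part (a) says that each location must be interior to one of its qualified calls, which is the criterion of SGJ.

### 4.2 What choosing the views can lose

Suppose $\pi$ is deterministic and keeps its points. For each table on which its report misses $x$, record the set of calls from $Q_x$ that it made. Let $\mathcal B_x$ be the family of these sets, and let

$$\theta_x=\min\{y(Q_x):\ y\ge0,\ \ y(B)\ge1\text{ for all }B\in\mathcal B_x\}$$

be its fractional transversal number. Set $\theta_x=\infty$ if $\emptyset\in\mathcal B_x$. The table of empty answers shows that $\mathcal B_x$ is nonempty, so $\theta_x\ge1$. Only finitely many families are possible, so $\theta=\max_x\theta_x$ exists.

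**Theorem 2 (The miss rate multiplies by $\theta$).** *Let $\pi$ be deterministic and keep its points, and let $r\in[0,1]$. Over monotone instances with $\mathcal R_{\rm w}=r$, the minimum of $\mathcal R_\pi$ is*

$$\max\{0,\ 1-\theta(1-r)\}$$

*if $\theta<\infty$, and $0$ otherwise.*

Suppose a probe selects one of $K$ safe fixed splits, no two of which share a call. Then $\mathcal B_x$ consists of $K$ disjoint nonempty sets, and $\theta=K$. Likewise, a quadtree whose depth is steered by probes and which sends only its leaves has $\theta$ equal to its number of levels, when the interiors of the qualified views at each level partition $J_{\rm w}$. SGJ let sub-views replace a view only when the subdivision is fixed in advance. The two-level case shows that this restriction is needed: without it the miss rate can double.

## 5 What safety costs

Adaptivity and randomization save no tokens over a trimmed grid, apart from a small factor that we leave open for area budgets. Post-processing cannot remove all duplicates.

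### 5.1 The price in tokens

Fix $S\ge S_{\rm w}$, and call a qualified call *useful* if $S_c\ge S$. In the *threshold model*, a useful call returns the centres of its interior targets and every other answer is empty. This model is monotone. A pipeline *reaches $S$ with probability $\alpha$* if:

- it reports nothing when all answers are empty, and
- under the threshold model it finds a lone target at each $x\in J_{\rm w}$ with probability at least $\alpha$.

Let $C(\alpha)$ be the infimum, over these pipelines, of the expected image tokens spent under this model on an image without targets.

A fixed split costs the same on every image. It reaches $S$ with probability 1 exactly when it meets the hypothesis of SGJ's Theorem 3(c). In token units, put

$$L_i=(W_i-e_i)S/m,\qquad \epsilon_i=e_iS/m,\qquad \sigma=\sqrt{\epsilon_1\epsilon_2/N}.$$

Their bound is then $C_{\min}=L_1L_2/(1-\sigma)^2$.

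**Billing.** As in SGJ, a resolution-scaled interface charges $j_1j_2$ tokens for a view of $a_1\times a_2$ native pixels, where $j_i=\lceil a_iS_c/m\rceil$. A fixed grid pads the view to a square and uses $j_1=j_2=g$, with $N=g^2$. A *frame* is an accepted patch shape $(u_1,u_2)$ with $q_i=u_i-\epsilon_i>0$. We assume that one exists, since otherwise no useful call has an interior. For a frame put

$$k_i=\lceil L_i/q_i\rceil,\qquad n_i=\lceil L_i+k_i\epsilon_i\rceil.$$

**The trimmed grid.** Lay out $k_1\times k_2$ crops at scale $S$ and pitches $q_i$, each with its whole view as core. Along axis $i$, the first $k_i-1$ views have $u_i$ patches and the last has $n_i-(k_i-1)u_i$. This is the grid of SGJ with its unused patches removed, and it costs $n_1n_2$. The construction is the obvious one. The content of the next theorem is in its lower bounds.

**Theorem 3 (Minimum cost over all pipelines).** *Let $0\le\alpha\le1$.*

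*(a) On a fixed grid, $C(\alpha)=\alpha\,g^2k_1k_2$.*

*(b) If a resolution-scaled interface accepts exactly the shapes with $j_1\le u_1$ and $j_2\le u_2$, then $C(\alpha)=\alpha\,n_1n_2$.*

*(c) Suppose it accepts the shapes with $j_1j_2\le N$, possibly with a cap on the sides. Let $\rho$ be the minimum of $u_1u_2/(q_1q_2)$ over frames, and let*

$$C_{\rm low}=\max\big\{\rho L_1L_2,\ \lceil L_1+\epsilon_1\rceil\lceil L_2+\epsilon_2\rceil\big\}.$$

*Then $C_{\rm low}\ge C_{\min}$. For every frame, $\alpha C_{\rm low}\le C(\alpha)\le\alpha n_1n_2$ and*

$$\frac{n_1n_2}{C_{\rm low}}\le\Big(1+\frac{\lceil\epsilon_1\rceil}{q_1}\Big)\Big(1+\frac{\lceil\epsilon_2\rceil}{q_2}\Big).$$

*For a frame attaining $\rho$, the ratio is also at most $\prod_i\big(1+(\epsilon_i+1)/L_i\big)$.*

*For $\alpha=1$, each upper bound is the cost of a safe fixed split.*

By part (a), the SGJ rule is exactly optimal on fixed grids, so their factor 1.6 was slack in $C_{\min}$. For a fixed target shape and $S$, the first ratio in (c) is $1+O(N^{-1/2})$ with the square frame of side $\lfloor\sqrt N\rfloor$. Table 1 uses the sides 90, 69 and 50. The second ratio tends to 1 as the image grows, with no assumption that the ideal view consists of whole patches.

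As an example, take the $11{,}236\times7{,}698$ px sheet of SGJ's Figure 1 with a square 74 px target, $S=1.5$ and $N=2{,}500$. Twenty full views cost 50,000 tokens. The trimmed grid costs $234\times161=37{,}674$, and $C(1)>37{,}160$.

### 5.2 The price in duplicates

Fix $0<\eta\le\tau$. A table is *accurate* if there is an $x\in J_{\rm w}$ such that:

- each call returns at most one point, and that point is within $\eta$ of $x$;
- every call in $I_x$ returns a point.

Such a table describes one target and a model whose only error is an arbitrarily small displacement. Let $\mathrm{Dup}_\eta(\pi)$ be the supremum, over accurate tables, of the expected number of reported points minus one.

**Theorem 4 (Safe pipelines double-count).** *Let $\kappa=\lceil\sqrt{2N}/S\rceil$, where $N$ bounds the tokens of a call, and suppose $W_i-e_i>\kappa m/\sqrt2$ for both $i$. Consider pipelines whose qualified calls all have $S_c\ge S$.*

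*(a) Every such pipeline satisfies $\mathrm{Dup}_\eta(\pi)+4\Delta\ge1/\kappa$.*

*(b) Suppose targets are square and $(u,u)$ is a frame with $N=u^2$, so that $\sigma=S/\sqrt N$. The infimum over safe pipelines of this kind satisfies*

$$\frac1{\lceil\sqrt2/\sigma\rceil}\ \le\ \inf_\pi\mathrm{Dup}_\eta(\pi)\ \le\ \Big(\frac{1+\sigma\eta/\tau}{1-\sigma}\Big)^2-1.$$

The size condition asks for an image slightly larger than one square view in each direction. Both sides of (b) have order $\sigma$ as $\sigma\to0$. At $N=2{,}500$, $S=1.5$ and $\eta\to0$, the best rate lies between 2.0% and 6.3%.

On an accurate table the whole-image call has F1 equal to 1. By (a), a safe pipeline has expected F1 below 1 on some accurate table. That table comes from a monotone model, namely one in which every call hits its interior target. Hence no pipeline in this class is guaranteed to match the whole-image call in both recall and F1.

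## 6 Where the results end

**First boundary: monotone on average.** The counterexamples use the fact that Assumption 1 averages over images, so that advice can be correlated with failure. They show what the assumption guarantees and do not predict how a particular model behaves. If monotonicity holds image by image, every pipeline of Theorem 2 with $\theta<\infty$ loses nothing. Its first call from $Q_x$ is then a fresh draw that hits $x$ at least as often as $c_{\rm w}$ does, and a run with no such call has found $x$ anyway.

**Second boundary: the interface.** Calls have no memory and are not repeated. Theorem 3 counts image tokens under the billing rules of SGJ. A service whose grid follows the shape of the image, as Vohra and Xu (2026) report for Gemini, is not the square grid of Theorem 3(a).

**Third boundary: two gaps remain.** We do not determine the exact optimum under an area budget, or the best constant in Theorem 4.

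## 7 Conclusion: commit first, then search

Under monotonicity alone, a pipeline is safe exactly when it does as well at every location as a qualified view drawn by lot before any answer is read. A trimmed grid meets this condition at or near the least possible token cost. Further search can be added to it freely, but on a large image some duplicates have to stay in the report.

## References

R. Ahlswede. 2006. On set coverings in Cartesian product spaces. In *General Theory of Information Transfer and Combinatorics*. Springer.

F. C. Akyon, S. O. Altinuc and A. Temizel. 2022. Slicing aided hyper inference and fine-tuning for small object detection. In *ICIP*.

I. Arieli, Y. Babichenko, I. Talgam-Cohen and K. Zabarnyi. 2023. Universally robust information aggregation for binary decisions. In *ACM EC*.

S. Becker, J. Bayer, D. Münch and W. Hübner. 2026. When does sliced inference pay off? Resolution, tiling and dense fusion for small object detection. arXiv:2611.12657.

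H. de Oliveira, Y. Ishii and X. Lin. 2021. Robust aggregation of correlated information. arXiv:2106.00088.

A. R. Esposito, M. Gastpar and I. Issa. 2019. A new approach to adaptive data analysis and learning via maximal leakage. arXiv:1903.01777.

D. S. Hochbaum and W. Maass. 1985. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM*, 32(1).

J. Shi, Y. Gan and S. Jiang. 2026a. Why VLMs miss small objects, and when zooming in is safe. arXiv:2610.09313.

J. Shi, Y. Gan and S. Jiang. 2026b. From seeing to reporting: A theory of reliable visual set generation in vision-language models. arXiv:2610.25503.

S. Vohra and M. Xu. 2026. Know when to zoom: How small is too small for vision-language models? arXiv:2611.22709.

P. Wu and S. Xie. 2024. V\*: Guided visual search as a core mechanism in multimodal LLMs. In *CVPR*.

## Appendix A: Proofs

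### A.1 From instances to tables and back

A vector $p\in[0,1]^{I_x}$ is *increasing* if $p_c\le p_{c'}$ whenever $c\preceq c'$. Given an instance, define a probability law on pairs of a location and a table by

$$\mathbb P(G)=\frac1\mu\,\mathbb E\Big[a(X)\sum_{x\in Y(X)\cap J_{\rm w}}\mathbf 1[(x,Z)\in G]\Big].$$

Tables form a standard Borel space, so the conditional law of the table given $x$ exists. Put $p_c(x)=\mathbb P(c\in D_x(Z)\mid x)$. Then $\mathcal R_\pi$ is the $\mathbb P$-mean of $R_x(Z)$, and $\mathcal R_{\rm w}$ is the $\mathbb P$-mean of $p_{c_{\rm w}}(x)$.

**Lemma 1 (Localization).** *In a monotone instance, $(p_c(x))_{c\in I_x}$ is increasing for $\mathbb P$-almost every $x$.*

*Proof.* For measurable $U\subseteq J_c\cap J_{\rm w}$ we have $\nu_c(U)=\mu\int_Up_c\,d\mathbb P$. Given $c\preceq c'$ in $\mathcal C$, apply Assumption 1 to

$$U=\{x\in J_{\rm w}\cap J_c\cap J_{c'}:\ p_c(x)>p_{c'}(x)\}.$$

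It follows that $U$ is null. There are finitely many such pairs. ∎

**Lemma 2 (Realization).** *Fix $x\in J_{\rm w}$. Let $Z$ be a random table with finitely many values, and suppose $p_c=\Pr(c\in D_x(Z))$ is increasing on $I_x$. Then some monotone instance with one target per image has $\mathcal R_{\rm w}=p_{c_{\rm w}}$ and $\mathcal R_\pi=\mathbb E\,R_x(Z)$.*

*Proof.* For each value $z$ take an image $X_z$ whose only target is at $x$, with different backgrounds for different $z$. Draw $X_z$ with probability $\Pr(Z=z)$, and let $a=1$. For every call $c$ with $x\in J_c$, whether or not it is in $\mathcal C$, define

$$\bar p(c)=\max\{p_b:\ b\in I_x,\ b\preceq c\},\qquad \max\emptyset=0.$$

By transitivity, $\bar p(c)\le\bar p(c')$ when $c\preceq c'$. Since $\preceq$ is reflexive and $p$ is increasing, $\bar p=p$ on $I_x$.

On $X_z$, let the calls in $\mathcal C$ answer as in $z$. A call outside $\mathcal C$ with $x\in J_c$ returns $x$ with probability $\bar p(c)$. All other answers are empty. Then $\nu_c(U)=\bar p(c)$ if $x\in U\cap J_c$, and $\nu_c(U)=0$ otherwise. So Assumption 1 holds for all calls, and the two recalls are as stated. ∎

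### A.2 The exact condition: Theorem 1

Let $s_x=\min_{y\in\mathcal Y_x(\beta)}\max_D[y(D)-f_x(D)]$. The duality argument below shows that the minimum is attained.

**Part (a), lower bound.** Fix $x$. Take variables $\gamma_D\ge0$ for $D\subseteq I_x$ and $\phi_E\ge0$ for nonempty up-sets $E$. Consider the linear program

$$\text{maximize}\quad\beta\sum_{E\ni c_{\rm w}}\phi_E-\sum_D\gamma_Df_x(D)$$

$$\text{subject to}\quad\sum_D\gamma_D=1,\qquad\sum_{E\ni c}\phi_E-\sum_{D\ni c}\gamma_D=0\quad(c\in I_x).$$

It is feasible, with $\gamma_\emptyset=1$, and its objective is at most $\beta$. The dual has free variables $s$ and $y_c$. It minimizes $s$ subject to $y(E)\ge\beta\mathbf 1[c_{\rm w}\in E]$ for every up-set $E$ and $s-y(D)\ge-f_x(D)$ for every $D$. By strong duality both optima are attained and equal $s_x$.

Take an optimal $(\gamma,\phi)$ and $\delta>0$. For each $D$ choose a table $z_D$ with $D_x(z_D)=D$ and $R_x(z_D)\le f_x(D)+\delta$. Let $Z=z_D$ with probability $\gamma_D$. Its hit probabilities form the vector $\sum_E\phi_E\mathbf 1_E$, which is increasing. Lemma 2 gives a single-target monotone instance with $\beta\mathcal R_{\rm w}-\mathcal R_\pi\ge s_x-\delta$.

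**Part (a), upper bound.** Take any monotone instance and an $x$ at which $p(x)$ is increasing. Let $y$ attain $s_x$. The level sets of $p(x)$ are up-sets, so

$$\sum_{c\in I_x}y_c\,p_c(x)=\int_0^1y(\{c\in I_x:p_c(x)>t\})\,dt\ \ge\ \beta\,p_{c_{\rm w}}(x).$$

Every table satisfies $R_x(z)\ge f_x(D_x(z))\ge y(D_x(z))-s_x$. Taking the conditional mean gives

$$\mathbb E_{\mathbb P}[R_x(Z)\mid x]\ \ge\ \beta\,p_{c_{\rm w}}(x)-\sup_{x'}s_{x'}.$$

By Lemma 1 this holds for almost every $x$, and integration proves the claim. The last inequality does not contain $y$, so no measurable choice of $y$ is needed.

**Part (c).** Fix $x$. By (a) with $\beta=1$, some $y\in\mathcal Y_x(1)$ satisfies

$$y(D)\le f_x(D)+\Delta\le1+\Delta\qquad\text{for all }D\subseteq I_x.$$

Both $I_x$ and $Q_x$ are up-sets containing $c_{\rm w}$. Hence $y(I_x)\ge1$ and $y(Q_x)\ge1$, and in particular $\Delta\ge0$.

Write $y=y^+-y^-$ for the positive and negative parts. Taking $D=\{c:y_c>0\}$ gives $y^+(I_x)\le1+\Delta$. Therefore $y^-(I_x)=y^+(I_x)-y(I_x)\le\Delta$. Let $\ell_x$ be the restriction of $y^+$ to $Q_x$, divided by $y^+(Q_x)\ge1$. This is a lottery, and for every $D$,

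$$\ell_x(D)\le y^+(D)\le y(D)+\Delta\le f_x(D)+2\Delta.$$

**Part (b).** If $\pi$ is safe, then $\Delta=0$ and (c) supplies the lotteries. Conversely, every up-set containing $c_{\rm w}$ contains $Q_x$, so every lottery lies in $\mathcal Y_x(1)$. The condition in (b) gives $\ell_x(D)\le f_x(D)$ for all $D$, and (a) then gives $\Delta\le0$. ∎

### A.3 Choosing views: Theorem 2

**The guarantee.** Let $\theta<\infty$ and fix $x$. Scale an optimal fractional transversal $y$ up to total weight $\theta$, and extend it by zero outside $Q_x$. Then $y\in\mathcal Y_x(\theta)$.

If the report on $z$ finds $x$, then $y(D_x(z))-R_x(z)\le\theta-1$. If it misses $x$, let $B\in\mathcal B_x$ be the set recorded for $z$. No call in $B$ hits $x$, because $\pi$ keeps its points. Thus $y(D_x(z))\le\theta-y(B)\le\theta-1$. Theorem 1(a) with $\beta=\theta$ now gives $\mathcal R_\pi\ge1-\theta(1-\mathcal R_{\rm w})$.

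**Attainment.** Choose $x$ with $\theta_x=\theta$. For each $B\in\mathcal B_x$ fix a table $z_B$ on which the report misses $x$ and $B$ is recorded.

Suppose first that $\theta<\infty$. By duality there are weights $\phi_B\ge0$ with total $\theta$ and with $\sum_{B\ni c}\phi_B\le1$ for every $c$. Put $t=\min(1-r,1/\theta)$ and $b_c=t\sum_{B\ni c}\phi_B$, so that $b_c\le1-r$. Build a random table as follows.

1. Select each $B$ with probability $t\phi_B$, and select nothing with probability $1-t\theta$.
2. If $B$ is selected, every call that $\pi$ makes on $z_B$ answers as in $z_B$.
3. Each remaining call $c\in Q_x$ independently returns $x$ with probability $r/(1-b_c)$, read as 0 when $r=0$. All other answers are empty.

No answer assigned in step 2 hits $x$. A call $c\in Q_x$ is assigned in step 2 with probability $b_c$, so it hits $x$ with probability exactly $r$. The other calls in $I_x$ never hit $x$. The vector $r\mathbf 1_{Q_x}$ is increasing, so Lemma 2 applies, with $\mathcal R_{\rm w}=r$.

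When $B$ is selected, the deterministic pipeline repeats its run on $z_B$ and misses $x$. Hence

$$\mathcal R_\pi\le1-t\theta=\max\{0,\ 1-\theta(1-r)\}.$$

If $\theta=\infty$, always select $B=\emptyset$ and take $b_c=0$. The same construction gives $\mathcal R_{\rm w}=r$ and $\mathcal R_\pi=0$. ∎

### A.4 Tokens: Theorem 3

Multiply all lengths by $S/m$, and translate so that $J_{\rm w}=[0,L_1)\times[0,L_2)$. A useful call billed for $j_1\times j_2$ patches has a view with sides at most $j_i$ in these units, because $S_c\ge S$. Its interior is therefore empty unless both $j_i>\epsilon_i$. In that case it lies in a half-open rectangle with sides $j_i-\epsilon_i$.

**Lemma 3 (Charging).** *Let $\xi$ be a finite measure on $J_{\rm w}$ such that every useful call $c$ costs at least $\xi(J_c)$. Then $C(\alpha)\ge\alpha\,\xi(J_{\rm w})$.*

*Proof.* Run a pipeline that reaches $S$ with probability $\alpha$ on two tables, with the same private randomness. One is the empty table. The other is the threshold model's table for a lone target at $x$. They differ only at useful calls with $x\in J_c$. If the first run makes no such call, the two runs coincide and report nothing. So the first run makes such a call with probability at least $\alpha$. Its expected cost is at least

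$$\mathbb E\sum_{c\text{ made, useful}}\xi(J_c)=\int\mathbb E\,\#\{c\text{ made, useful}:x\in J_c\}\,d\xi(x)\ \ge\ \alpha\,\xi(J_{\rm w}).\qquad∎$$

The next lemma places one mark on an axis for each patch that the trimmed grid buys.

**Lemma 4 (One mark per patch).** *Let $u>\epsilon>0$ with $u$ an integer, and let $L>0$. Put $q=u-\epsilon$, $k=\lceil L/q\rceil$ and $n=\lceil L+k\epsilon\rceil$. There is a multiset of $n$ marks in $[0,L)$ such that, for each integer $j$ with $\epsilon<j\le u$, every half-open interval of length $j-\epsilon$ contains at most $j$ marks.*

*Proof.* For integers $h\ge0$ define

$$t_h=\lfloor h/u\rfloor\,q+\big((h\bmod u)-\epsilon\big)_+ .$$

This sequence is nonnegative and nondecreasing. The marks are $t_0,\dots,t_{n-1}$.

Write $L=(k-1)q+v$ with $0<v\le q$. Then $n-1=(k-1)u+b$, where $b=\lceil v+\epsilon\rceil-1$ satisfies $0\le b<u$ and $b-\epsilon<v$. So $t_{n-1}=(k-1)q+(b-\epsilon)_+<L$.

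Next, $t_h=h-\psi(h)$, where $\psi(h)=\epsilon\lfloor h/u\rfloor+\min(h\bmod u,\epsilon)$. The function $\psi$ is nondecreasing and $\psi(h+u)=\psi(h)+\epsilon$. Hence $t_{h+j}-t_h\ge j-\epsilon$ for $j\le u$. An interval with $j+1$ marks contains both $t_h$ and $t_{h+j}$ for some $h$. A half-open interval of length $j-\epsilon$ cannot do so. ∎

**Upper bounds.** On each axis, use the notation of Lemma 4. The last view of the trimmed grid has $\lceil v+\epsilon\rceil\le u$ patches, so it is accepted and its interior covers the remaining length $v$. Anything beyond the image is blank padding. The interiors therefore cover $J_{\rm w}$, and the split is safe by Corollary 1(a). Its cost is $n_1n_2$. On a fixed grid, the same layout with full views costs $g^2k_1k_2$. For general $\alpha$, run the split with probability $\alpha$ and otherwise do nothing.

**Part (a).** Put mass $g^2$ on each point $(h_1q_1,h_2q_2)$ with integers $0\le h_i<k_i$. These points lie in $J_{\rm w}$. A half-open $q_1\times q_2$ rectangle contains at most one of them. Apply Lemma 3.

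**Part (b).** Let $\xi$ be the product of the counting measures that Lemma 4 gives on the two axes. Its mass is $n_1n_2$. A useful call with $j_1\times j_2$ patches has $j_i\le u_i$, so $\xi(J_c)\le j_1j_2$. Apply Lemma 3.

**Part (c).** If a useful call has a nonempty interior, its shape is a frame, so $\rho|J_c|\le j_1j_2$. Lemma 3 with $\rho$ times Lebesgue measure gives $C(\alpha)\ge\alpha\rho L_1L_2$.

For the other term, apply Lemma 4 on each axis with an integer $u\ge\max(N,L_i+\epsilon_i)$. Then $k=1$, there are $\lceil L_i+\epsilon_i\rceil$ marks, and every accepted shape has $j_i\le u$. The product measure gives $C(\alpha)\ge\alpha\lceil L_1+\epsilon_1\rceil\lceil L_2+\epsilon_2\rceil$.

As in SGJ, the inequality of arithmetic and geometric means gives, for every frame,

$$q_1q_2\le\big(\sqrt{u_1u_2}-\sqrt{\epsilon_1\epsilon_2}\big)^2\le u_1u_2(1-\sigma)^2 .$$

Thus $\rho\ge(1-\sigma)^{-2}$ and $C_{\rm low}\ge C_{\min}$.

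Finally, $k_i-1<L_i/q_i$ implies both

$$n_i\le\lceil L_i+\epsilon_i\rceil+(k_i-1)\lceil\epsilon_i\rceil\le\lceil L_i+\epsilon_i\rceil\Big(1+\frac{\lceil\epsilon_i\rceil}{q_i}\Big)$$

and

$$n_i\le\frac{L_iu_i}{q_i}+\epsilon_i+1\le\frac{L_iu_i}{q_i}\Big(1+\frac{\epsilon_i+1}{L_i}\Big).$$

Multiplying over $i=1,2$ gives the two ratio bounds. ∎

### A.5 Duplicates: Theorem 4

**Part (a).** By the size condition, for a small enough $\eta'\in(0,\eta]$ there are points $x_0,\dots,x_\kappa\in J_{\rm w}$ in order on a line of slope 1, with consecutive distances $2\tau+2\eta'$.

A view containing both $x_0$ and $x_\kappa$ has area greater than $\kappa^2m^2/2\ge Nm^2/S^2$. At a scale of at least $S$ it would cost more than $N$ tokens. So $\pi$ can make no qualified call with both points in its interior. In particular it never makes $c_{\rm w}$, and $Q_{x_0}\cap Q_{x_\kappa}=\{c_{\rm w}\}$.

Let $\ell_j$ be the lottery at $x_j$ from Theorem 1(c). Fix $j<\kappa$, and let $\bar x\in J_{\rm w}$ be the midpoint of $x_j$ and $x_{j+1}$. On the segment between them, let $v$ be the point at distance $\tau$ from $x_j$, and $v'$ the point at distance $\tau$ from $x_{j+1}$. Both are at distance $\eta'$ from $\bar x$. Put

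$$E=\{c\ne c_{\rm w}:\ \ell_j(c)>\ell_{j+1}(c)\}\subseteq Q_{x_j}.$$

Define a table $z$ as follows. Calls in $E$ return $v$. Calls in $Q_{x_{j+1}}\setminus E$ return $v'$. Every other call returns $\bar x$ if $\bar x$ is in its interior, and nothing otherwise. This table is accurate for the target $\bar x$.

Each call in $Q_{x_{j+1}}\setminus E$ hits $x_{j+1}$, because its core contains the closed $\tau$-disk around that point. Hence

$$R_{x_{j+1}}(z)\ge1-\ell_{j+1}(E)-2\Delta .$$

In the same way, each call in $E$ hits $x_j$. The pipeline never reads the entry of $c_{\rm w}$, so changing that entry to $v$ does not change the report. Hence

$$R_{x_j}(z)\ge\ell_j(c_{\rm w})+\ell_j(E)-2\Delta .$$

No point is within $\tau$ of both $x_j$ and $x_{j+1}$. The expected size of the report is therefore at least $R_{x_j}(z)+R_{x_{j+1}}(z)$, which gives

$$\mathrm{Dup}_\eta(\pi)+4\Delta\ \ge\ \ell_j(c_{\rm w})+\sum_{c\ne c_{\rm w}}\big(\ell_j(c)-\ell_{j+1}(c)\big)_+ .$$

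Sum over $j=0,\dots,\kappa-1$ and use the subadditivity of the positive part:

$$\kappa\big(\mathrm{Dup}_\eta(\pi)+4\Delta\big)\ \ge\ \ell_0(c_{\rm w})+\sum_{c\ne c_{\rm w}}\big(\ell_0(c)-\ell_\kappa(c)\big)_+=1 .$$

The last equality holds because $\ell_0$ and $\ell_\kappa$ have disjoint supports outside $c_{\rm w}$.

**Part (b).** The lower bound is (a) with $\Delta=0$.

For the upper bound, work in token units, where $\epsilon_1=\epsilon_2=S$ and $q=u-S=u(1-\sigma)$. Fix an integer $M\ge1$. Take the infinite grid of $u\times u$ views at pitch $q$, and shift it independently on each axis by a uniform element of $\{0,q/M,\dots,(M-1)q/M\}$. Send at scale $S$ the views that meet the image, each with its whole view as core, and keep all points. For every shift the interiors cover $J_{\rm w}$. The pipeline is thus a mixture of safe fixed splits, and it is safe.

On an accurate table, a view contributes at most one point. It does so only if it meets the axis-parallel square of side $2\eta S/m=u\sigma\eta/\tau$ centred at the target. On one axis, each point of a lattice of spacing $q/M$ is the start of a view with probability $1/M$. The expected number of columns that meet the square is therefore at most

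$$\frac{u+u\sigma\eta/\tau}{q}+\frac1M=\frac{1+\sigma\eta/\tau}{1-\sigma}+\frac1M,$$

and the same bound holds for rows. The two shifts are independent, so the expected size of the report is at most the square of this quantity. Letting $M\to\infty$ proves the bound. ∎
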